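# Differentially Private Coresets with Prescribed Weights and No Additive Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The private k-means coreset of Feldman, Xiang, Zhu and Rus has an unusual feature: its weights are fixed before the data are read. How well can a private algorithm place a given list of weights, compared with the best non-private placement?

We show that the answer is governed by the *gap* of the list, the least positive difference between two of its subset sums. If the gap is at least $\mathrm{polylog}/\varepsilon$, an $\varepsilon$-differentially private algorithm comes within a factor $3+\alpha$ of the best placement in Wasserstein distance. It has **no additive error**, discards no records, and assumes nothing about the data. This holds in every finite metric space, for any number of weights, and for both the k-median and k-means costs. If the gap is below a constant times $1/\varepsilon$, no finite factor is possible. In $d$-dimensional Euclidean space, gap $\tilde O(\sqrt d/\varepsilon)$ suffices for a constant factor under $(\varepsilon,\delta)$-privacy. The algorithms take exponential time. For general weights, every finite factor is NP-hard even without privacy.

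## 1. INTRODUCTION

Suppose a city wants to publish a map of taxi pickups on which every dot stands for exactly 1000 trips. Without privacy, it would split the trips into groups of 1000 so as to minimize the distances from the trips to their dots. This is balanced clustering, also called fixed-size microaggregation. The map is anonymous, but it is not differentially private. We ask how much worse it must become to be both.

### 1.1 Differential Privacy and Additive Error

Private clustering normally pays an additive error that grows with the diameter of the domain. Put $n-1$ records at one place and the last record elsewhere. The optimal 2-means cost is zero, so a purely multiplicative approximation would reveal the last record. Releasing cluster sizes has the same difficulty. Sizes that differ by one must be confused, and the miscounted record may be moved across the whole domain.

### 1.2 Coresets with Prescribed Weights

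Feldman, Xiang, Zhu and Rus [9] build a private coreset by repeatedly replacing a $3/(8k)$ fraction of the remaining records with one weighted point. Their weights are therefore the same for all databases of a given size. They use this fact only to avoid spending privacy on the weights.

We take it as the definition of a problem. Given public weights $w_1,\dots,w_m$ that sum to $n$, place them so that the database can be transported to them as cheaply as possible. The obstacle above may now disappear, because two databases of cost zero need not be neighbors.

A different obstacle remains. The exponential mechanism over all placements in an $N$-point domain loses about $m\log N/\varepsilon$ records. When the clusters are small and numerous, this is many whole clusters, and a single misplaced cluster can cost far more than the optimum. Nor can the clusters be treated separately, since small surpluses in many places may together force a distant center to move.

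### 1.3 Our Contributions

Let $g$ be the gap of the weights. For equal weights it is the common weight.

1. An $\varepsilon$-private $(3+\alpha)$-approximation with no additive error whenever $g\ge\mathrm{polylog}/\varepsilon$, however large $m$ is (Theorem 3.5). For sums of squared distances the factor is $(3+\alpha)^2$.
2. A bound on the metric entropy of approximate dual solutions of transportation problems with large gap (Theorem 3.4). This is the main technical step, and it needs no assumption on dimension.
3. A converse: every finite factor requires $g=\Omega(1/\varepsilon)$ (Theorem 5.1). Large weights alone do not suffice. For large $n$, the weights $(n/2,n/2)$ admit a constant factor, while $((n-1)/2,(n+1)/2)$ admit none.
4. An $(\varepsilon,\delta)$-private constant-factor approximation on a $d$-dimensional grid, for a gap of $\tilde O(\sqrt d/\varepsilon)$ (Theorem 6.1).

Section 2 reviews earlier work. Section 3 gives the algorithm, and Section 4 constructs the tests it uses. Section 5 proves lower bounds. Section 6 treats Euclidean data and returns to the coreset of [9].

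## 2. RELATED WORK

Private coresets were introduced in [8]. The construction in [9] gives an $O(k\log n)$-approximation for k-means with additive error.

**Differentially Private Clustering.** Later algorithms reach a constant factor [15, 16], essentially the non-private factor [6, 12], and a constant factor with additive error $\tilde O(k\sqrt d/\varepsilon)$ times the squared diameter [5]. The last bound is nearly tight [19]. A single large cluster can be located with error proportional to its own radius [12, 18]. Balanced k-means with Gaussian perturbation has been studied in the federated setting [17]. We know of no earlier purely multiplicative guarantee for several clusters that holds on all inputs.

**Private Measures.** Worst-case rates for private release in Wasserstein distance are given in [3]. The planar algorithm of [11] competes with the best sparse measure up to an additive term. The estimators of [10] are instance-optimal up to polylogarithmic factors, compared with other *private* algorithms. Our benchmark is the non-private optimum. Microaggregation has also been used to reduce sensitivity before adding noise [20].

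**Techniques.** The factor 3 comes from Yatracos's minimum distance method [22], whose private version [4] pays an additive term proportional to the logarithm of the number of hypotheses. We combine it with the small-database mechanism [2] and with chaining, which was used for private query release in [1]. Section 4 borrows slack from cost scaling [13] and random landmarks from shortest-path algorithms [21]. The candidate centers in Section 6 follow [5, 12, 15].

## 3. PRIVATE PLACEMENT ALGORITHM

Throughout, $(U,\rho)$ is a public metric space with $N\ge2$ points and nonzero distances in $[1,\Delta]$. We fix $z\ge1$ and write $c(x,y)=\rho(x,y)^z$. Thus $z=1$ gives the k-median cost and $z=2$ the k-means cost.

### 3.1 Algorithm Overview

The algorithm maintains a public lower bound on the cost of every placement. Each round looks at the placements near the one with the smallest lower bound.

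For every two such placements there is a *test*, a function on $U$. If the two are far apart, its sum over the database shows that at least one of them is expensive. There are exponentially many tests, but each splits into levels. Level $j$ has about $2^j$ bits of description and sensitivity proportional to $2^{-j}/g$. These factors cancel, so all tests can be estimated privately.

The estimates raise the lower bounds, and the set of plausible placements shrinks. Its radius halves in each round until it is about twice the optimum.

### 3.2 Background Definitions and Theorems

**Definition 3.1 (Differential Privacy).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal A(P)\in F]\le e^\varepsilon\Pr[\mathcal A(P')\in F]+\delta$ for all events $F$ and all $P,P'\in U^n$ that differ in one record. It is *$\varepsilon$-private* if $\delta=0$.

**Theorem 3.2 (Standard Mechanisms [7]).** *Suppose that replacing one record changes $q(P,S)$ by at most $s$, for each $S$ in a finite set $\mathcal S$.*

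- *(i) Drawing $S$ with probability proportional to $\exp(-\varepsilon q(P,S)/(2s))$ is $\varepsilon$-private. With probability at least $1-\beta$, its value is within $(2s/\varepsilon)\ln(|\mathcal S|/\beta)$ of the minimum.*
- *(ii) For fixed $S$ and a standard Laplace variable $Z$, releasing $q(P,S)+sZ/\varepsilon$ is $\varepsilon$-private. Also $\Pr[|Z|>\ln(1/\beta)]=\beta$.*
- *(iii) Privacy parameters add under adaptive composition and are preserved by post-processing.*

For multisets $A,B$ of $n$ points, $\mathrm{cost}(A,B)$ is the minimum $c$-cost of a perfect matching between them. The Wasserstein distance $W(A,B)=\mathrm{cost}(A,B)^{1/z}$ is a metric.

**Definition 3.3 (Placement and Gap).** Let $w=(w_1,\dots,w_m)$ be positive integers with sum $n$. A *placement* is a multiset consisting of $w_i$ copies of a point $x_i\in U$ for each $i$. The $x_i$ may coincide. Let $\mathcal R$ be the set of placements, and let $\mathrm{OPT}=\min_{R\in\mathcal R}W(P,R)$. The *gap* $g$ is the least positive difference between two subset sums of $w$. In particular $g\le\min_i w_i$.

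We use $c(x,y)\le2^{z-1}(c(x,v)+c(v,y))$ and the weak triangle inequality: for $0<\theta\le1$ there is $1\le K_\theta=O(\theta^{1-z})$ with

$$|c(x,y')-c(x,y)|\le\theta\,c(x,y)+K_\theta\,c(y,y').\tag{1}$$

For $\varphi:U\to\mathbb R$ and a multiset $R$, let $\|\varphi\|=\max_x|\varphi(x)|$ and

$$\varphi(R)=\sum_{a\in R}\varphi(a),\qquad h_R(\varphi)=\sum_{a\in R}\max_{x\in U}\big(\varphi(x)-c(x,a)\big).$$

Sums count multiplicities. Summing along an optimal matching gives

$$\varphi(P)-h_R(\varphi)\le\mathrm{cost}(P,R).\tag{2}$$

Given $\alpha,\beta\in(0,1/2)$, set

$$L=\log_2\frac{nN\Delta}{\alpha\beta},\qquad\sigma=\frac{\alpha}{C_0},\qquad J=\Big\lceil\log_2\frac n\sigma\Big\rceil,\qquad\tau=\frac\sigma J,$$

where $C_0$ is a sufficiently large constant. All constants depend only on $z$, and those multiplying $\sigma$ or $\tau$ below do not depend on $C_0$. We write $\mathrm{poly}$ for any quantity bounded by $(L/\alpha)^{O(1)}$.

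The following theorem supplies our subroutine. It does not involve the database, and it is proved in Section 4.

**Theorem 3.4 (Tests).** *Let $B\in\mathcal R$ and $D>0$. Put $C_1=1+2^z+3^z$ and $\lambda_j=2^{1-j}C_1D/g$. There are a number $G=\mathrm{poly}$ and a finite family $\Psi$ of functions on $U$ with the following properties.*

- *(a) For all $A,A'\in\mathcal R$ with $\mathrm{cost}(A,B),\mathrm{cost}(A',B)\le D$, some $\psi\in\Psi$ satisfies*
$$h_A(\psi)+h_{A'}(-\psi)\le-2^{1-z}\mathrm{cost}(A,A')+O(\sigma D).$$
- *(b) Every $\psi\in\Psi$ satisfies $\sum_{b\in B}\max_x\big(|\psi(x)-\psi(b)|-G\,c(x,b)\big)=O(\tau D)$.*
- *(c) There are subsets $\Psi_0=\{0\},\Psi_1,\dots,\Psi_J$ of $\Psi$ with $\ln|\Psi_j|\le2^j\,\mathrm{poly}$, such that every $\psi\in\Psi$ is within $10\lambda_j$ of some $\psi^{(j)}\in\Psi_j$.*

### 3.3 Problem Statement and Proofs

Our task is to output privately a placement $R$ with $W(P,R)=O(\mathrm{OPT})$.

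For given $B,D$ and $1\le j\le J$, let $\mathcal D_j=\{\psi^{(j)}-\psi^{(j-1)}:\psi\in\Psi\}$. Each $\chi\in\mathcal D_j$ has $\|\chi\|\le30\lambda_j$, and $\ln|\mathcal D_j|\le2^j\,\mathrm{poly}$.

Let $\mathrm{slope}_\chi(x,b)$ be $(\chi(x)-\chi(b))/c(x,b)$ clipped to $[-2G,2G]$, with value $0$ if $x=b$. A *level-$j$ sketch* $S$ is a list of $q_j=\lceil8(G/\tau)^2\ln(4|\mathcal D_j|)\rceil$ pairs from $U^2$. Define

$$\mathrm{est}_S(\chi)=\chi(B)+\frac D{q_j}\sum_{(x,b)\in S}\mathrm{slope}_\chi(x,b),\qquad \mathrm{err}_j(S)=\max_{\chi\in\mathcal D_j}|\chi(P)-\mathrm{est}_S(\chi)|.$$

**Algorithm 1:** PRIVATE-PLACEMENT$(P,w,\varepsilon,\alpha,\beta)$

**Input:** A database $P\in U^n$, public weights $w$, and parameters $\varepsilon,\alpha,\beta$.

**Output:** A placement of $w$.

1. Set $T\leftarrow\lceil\log_2(n\Delta)\rceil+1$, $\varepsilon'\leftarrow\varepsilon/(2TJ)$ and $\beta'\leftarrow\beta/(2TJ)$.
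2. Set $\mathrm{LB}(R)\leftarrow0$ for all $R\in\mathcal R$.
3. For $t=0,\dots,T-1$:
   - (a) Set $r_t\leftarrow n\Delta/2^t$ and $D\leftarrow(2r_t)^z$. Let $B$ minimize $\mathrm{LB}$, and let $\Psi$ be the tests for $B,D$.
   - (b) For $j=1,\dots,J$, draw a level-$j$ sketch $S_j$ with probability proportional to $\exp(-\varepsilon'\mathrm{err}_j(S_j)/(120\lambda_j))$.
   - (c) For $j=1,\dots,J$, set $E_j\leftarrow\mathrm{err}_j(S_j)+(60\lambda_j/\varepsilon')(Z_j+\ln(1/\beta'))$, with fresh standard Laplace variables $Z_j$.
   - (d) Set $E\leftarrow\sum_jE_j+10n\lambda_J$. For each $\psi\in\Psi$, set $\mathrm{est}(\psi)\leftarrow\sum_j\mathrm{est}_{S_j}(\psi^{(j)}-\psi^{(j-1)})$.
   - (e) For all $R\in\mathcal R$ and $\psi\in\Psi$, set
   $$\mathrm{LB}(R)\leftarrow\max\{\mathrm{LB}(R),\ \mathrm{est}(\psi)-h_R(\psi)-E,\ -\mathrm{est}(\psi)-h_R(-\psi)-E\}.$$
4. Return a minimizer of $\mathrm{LB}$.

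**Theorem 3.5.** *There is a constant $C=C(z)$ such that the following hold whenever $g\ge(L/\alpha)^C/\varepsilon$.*

- ***(i)*** PRIVATE-PLACEMENT *is $\varepsilon$-differentially private.*
- ***(ii)*** *For every $P\in U^n$, with probability at least $1-\beta$, its output $R$ satisfies*
$$W(P,R)\le(3+\alpha)\,\mathrm{OPT}.$$

*Proof.* ***(i, Privacy Guarantee)*** The database is read only through $\mathrm{err}_j$, in Lines 3(b) and 3(c). Replacing a record changes $\mathrm{err}_j$ by at most $60\lambda_j$. By Theorem 3.2, each of the $2TJ$ accesses is $\varepsilon'$-private, and the algorithm is $\varepsilon$-private.

***(ii, Utility Guarantee)*** Table 1 lists the additional notation.

Table 1: Notation for the utility proof

| Symbol | Meaning |
|---|---|
| $R^*$ | A placement with $W(P,R^*)=\mathrm{OPT}$. |
| $\mathcal P_t$ | The placements with $\mathrm{LB}(R)\le\mathrm{OPT}^z$ after $t$ rounds. |
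| $M_t$ | $\max\{r_t,(2+\alpha)\mathrm{OPT}\}$, where $r_t=n\Delta/2^t$. |

With probability at least $1-\beta$, the accuracy statements of Theorem 3.2 hold for all $2TJ$ accesses. We assume this event and prove four facts.

- Step 1: $\mathrm{LB}(R)\le\mathrm{cost}(P,R)$ at all times.
- Step 2: $E=O(\sigma D)$ in every round with $\mathrm{cost}(P,B)\le D$.
- Step 3: $W(R,R^*)\le M_t$ for all $R\in\mathcal P_t$.
- Step 4: The output is a $(3+\alpha)$-approximation.

**Step 1.** We have $E_j\ge\mathrm{err}_j(S_j)$. The differences in Line 3(d) sum to $\psi^{(J)}$, and $\|\psi-\psi^{(J)}\|\le10\lambda_J$. Hence $|\psi(P)-\mathrm{est}(\psi)|\le E$. Now apply (2) to $\psi$ and $-\psi$.

It follows that $R^*\in\mathcal P_t$ for all $t$, so the current minimizer of $\mathrm{LB}$ is also in $\mathcal P_t$. Since $\mathrm{LB}$ never decreases, $\mathcal P_{t+1}\subseteq\mathcal P_t$.

**Step 2.** Let $(p_i,b_i)_{i\le n}$ be an optimal matching of $P$ to $B$. Draw the pair $(p_i,b_i)$ with probability $c(p_i,b_i)/D$, and draw $(b_1,b_1)$ with the remaining probability. For $\chi\in\mathcal D_j$,

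$$\big|\chi(P)-\chi(B)-D\,\mathbb E[\mathrm{slope}_\chi]\big|\le\sum_i\big(|\chi(p_i)-\chi(b_i)|-2G\,c(p_i,b_i)\big)_+=O(\tau D).$$

The last bound is Theorem 3.4(b), since $\chi$ is a difference of two tests.

By Hoeffding's inequality, the average slope of $q_j$ independent draws differs from its mean by more than $\tau$ with probability at most $1/(2|\mathcal D_j|)$. So some sketch has $\mathrm{err}_j=O(\tau D)$. There are $N^{2q_j}$ sketches, and $\lambda_jq_j\le\mathrm{poly}\cdot D/g$. Therefore

$$E_j\le O(\tau D)+O\Big(\frac{\lambda_j}{\varepsilon'}\Big(q_j\ln N+\ln\frac1{\beta'}\Big)\Big)\le O(\tau D)+\frac{\mathrm{poly}\cdot D}{\varepsilon g}.$$

For large enough $C$, the last term is at most $\tau D$. Since $J\tau=\sigma$ and $n\lambda_J\le\sigma\lambda_0=O(\sigma D)$, we get $E=O(\sigma D)$.

**Step 3.** We use induction on $t$. The case $t=0$ holds because $W\le n\Delta$. If $r_t\le(2+\alpha)\mathrm{OPT}$, then $M_{t+1}=M_t$ and there is nothing to prove.

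Otherwise $P$ and all members of $\mathcal P_t$, including $B$, lie within $r_t$ of $R^*$. They therefore have cost at most $D$ to $B$, and Step 2 applies. Let $R\in\mathcal P_{t+1}$, and let $\psi$ be the test of Theorem 3.4(a) for the pair $R,R^*$. When we add their lower bounds from Line 3(e), $\mathrm{est}(\psi)$ cancels:

$$2\,\mathrm{OPT}^z\ge\mathrm{LB}(R)+\mathrm{LB}(R^*)\ge-h_R(\psi)-h_{R^*}(-\psi)-2E\ge2^{1-z}\mathrm{cost}(R,R^*)-O(\sigma D).$$

Since $D=(4r_{t+1})^z$,

$$\mathrm{cost}(R,R^*)\le(2\,\mathrm{OPT})^z+O(\sigma)\,r_{t+1}^z\le\Big(\frac2{2+\alpha}+O(\sigma)\Big)M_{t+1}^z.$$

This is at most $M_{t+1}^z$ when $C_0$ is large enough.

**Step 4.** The output $R$ lies in $\mathcal P_T$. We have $r_T<1$, while every nonzero value of $W$ is at least $1$. Step 3 thus gives $W(R,R^*)\le(2+\alpha)\mathrm{OPT}$, and the triangle inequality finishes the proof. □

## 4. CONSTRUCTION OF THE TESTS

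We now prove Theorem 3.4. Fix $B$ and $D$. A *pair* means two placements $A,A'$, each of cost at most $D$ to $B$. We construct one test for each pair, and show that few bits describe it approximately to someone who knows only $B$ and $D$.

### 4.1 Relays

The transportation problem from $A$ to $A'$, with both marginals $w$, has an optimal solution supported on a forest. Deleting an edge of the forest shows that the flow on that edge is a difference of two subset sums of $w$. Every positive flow is therefore an integer of size at least $g$.

So we can list $A=(a_i)$ and $A'=(a'_i)$ such that $(a_i,a'_i)_{i\le n}$ is an optimal matching in which every edge that occurs does so at least $g$ times. List $B=(b_i)$ so that $(a_i,b_i)_{i\le n}$ is also optimal. Define the *load*

$$\ell_i=c(a_i,b_i)+c(a_i,a'_i)+c(a'_i,b_i).$$

Minkowski's inequality gives $\sum_i\ell_i\le C_1D$.

For each distinct edge $(a,a')$, choose an index of least load among its occurrences. For each distinct location $b$ of $B$, choose an index $i(b)$ of least load among those with $b_i=b$. Call the chosen indices *relays*. Each edge and each location occurs at least $g$ times, so

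$$\sum_{\text{relays }i}\ell_i\le2C_1D/g=\lambda_0.\tag{3}$$

For a *step* from $y\in U$ to $x\in U$ through relay $i$, and for $s\in[0,1]$, define

$$f_i(y,x)=c(y,b_i)+c(b_i,x),$$

$$e_i^s(y,x)=c(y,a'_i)+c(a_i,x)-2^{1-z}c(a_i,a'_i)+s\big(f_i(y,x)+\ell_i\big).$$

We also say that the step goes through the location $b_i$. A *walk* is a possibly empty sequence of consecutive steps, and $f,\ell,e^s$ extend to walks by addition. By (1), every walk satisfies

$$|e^s-(1+s)f|\le\theta f+2K_\theta\ell\qquad(0<\theta\le1).\tag{4}$$

Closed walks have $e^s\ge0$. Indeed, if a walk enters $x$ through $i$ and leaves through $i'$, then $c(a_i,x)+c(x,a'_{i'})\ge2^{1-z}c(a_i,a'_{i'})$. Summing around the walk gives the assertion, because no cyclic exchange improves an optimal matching.

Also, $e_i^s(y,x)$ is a function of $y$ plus a function of $x$. A walk that repeats a relay thus splits into a shorter walk with the same endpoints and a closed walk, with the same total cost. Hence cheapest walks exist and can be chosen without repeated relays.

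Call $\varphi$ *$s$-admissible* if $\varphi(x)-\varphi(y)\le e_i^s(y,x)$ for all $x,y\in U$ and all relays $i$.

### 4.2 Potentials with Short Descriptions

**Lemma 4.1.** *There are families $\mathcal U_0=\{0\},\mathcal U_1,\dots,\mathcal U_J$ of functions, with $\ln|\mathcal U_j|\le2^j\,\mathrm{poly}$, such that every pair has a $\sigma$-admissible function that is within $5\lambda_j$ of $\mathcal U_j$ for every $j$.*

*Proof.* For all pairs at once, we inductively construct a $j\tau$-admissible $\varphi_j$ and some $u_j\in\mathcal U_j$ with $\|\varphi_j-u_j\|\le\lambda_j$.

Let $\varphi_0(x)$ be the least $e^0$-cost of a walk ending at $x$. It is $0$-admissible, and by (3) its values lie in $[-\lambda_0,0]$. Take $u_0=0$.

**The next potential.** For $j<J$, write $u=u_j$, $\lambda=\lambda_j$ and $s=(j+1)\tau$. Define

$$\varphi_{j+1}(x)=\min\{u(y)+\lambda+e^s(\omega):\ y\in U,\ \omega\text{ a walk from }y\text{ to }x\}.$$

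This function is $s$-admissible, and the empty walk shows that it is at most $u+\lambda$. For each $x$, fix an optimal walk $\omega_x$ without repeated relays. Since $u+\lambda\ge\varphi_j$ and $\varphi_j$ is $j\tau$-admissible,

$$u(x)+\lambda\ \ge\ \varphi_{j+1}(x)\ \ge\ \varphi_j(x)+\tau f(\omega_x)\ \ge\ u(x)-\lambda+\tau f(\omega_x).$$

Consequently

$$\|\varphi_{j+1}-u\|\le\lambda,\qquad\|\varphi_{j+1}-\varphi_j\|\le2\lambda,\qquad f(\omega_x)\le2\lambda/\tau.\tag{5}$$

The last bound is the purpose of the extra slack $\tau$. Every prefix of $\omega_x$ is optimal. So $\varphi_{j+1}=u+\lambda$ at the start of $\omega_x$, and admissibility holds with equality on each of its steps.

**Its description.** Put

$$\theta=\tau/100,\qquad\xi=\lambda/100,\qquad\mu=\tau\lambda/(10^5K_\theta).$$

A relay is *heavy* if its load exceeds $\mu$, and *light* otherwise. A location $b$ of $B$ is *open* if $i(b)$ is light, and *closed* otherwise. The location of every light relay is open.

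A *route* is a walk that uses only the relays $i(b)$ of open locations. We record a route by its points and locations, so its $f$-cost does not depend on the pair. Reversing a route changes neither $f$ nor $\ell$. For any $y,x$ joined by a route, fix a *canonical* route from $y$ to $x$ with least $f$-cost and no repeated relay. We make this choice by a rule that depends only on the set of open locations.

Consider all subwalks of the canonical routes and of the walks $\omega_x$ that use only light relays and have load greater than $\mu$. There are $O(N^2n^2)$ of them. By (3), a relay drawn with probability proportional to its load lies on any given one with probability at least $\mu/\lambda_0$. So some $O(L\lambda_0/\mu)$ light relays meet them all. Call the locations of these relays *landmarks*. Then:

> (∗) A subwalk of a canonical route or of some $\omega_x$ has load at most $\mu$ if it uses only light relays and has no step through a landmark.

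The *description* of the pair consists of:

- the closed locations;
- the landmarks, each with its value of $\varphi_{j+1}-u$ rounded down to a multiple of $\xi$;
- for each heavy relay $i$, the triple $(a_i,a'_i,b_i)$, a point $y_i$ minimizing $\varphi_{j+1}(y)+e_i^s(y,x)$ over $y$, and the rounded value of $\varphi_{j+1}-u$ at $y_i$. The minimizer does not depend on $x$.

There are at most $\lambda_0/\mu=2^j\,\mathrm{poly}$ heavy relays, and no more closed locations than heavy relays. By (5), each rounded value has at most 201 possibilities. The description therefore has $2^j\,\mathrm{poly}$ bits.

**Claim.** *If two pairs have the same $u$ and the same description, their new potentials $\varphi,\varphi'$ satisfy $\|\varphi'-\varphi\|\le\lambda/2$.*

By symmetry it suffices to bound $(\varphi'-\varphi)(x)$ from above. The two pairs have the same canonical routes and landmarks. Call a point *near* if some route from it to a landmark has $f\le\xi$. On the first pair's walk $\omega_x$, let $y$ be the last point that is the start, is entered through a heavy relay, or is near. We first show that $(\varphi'-\varphi)(y)\le9\xi$.

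- If $y$ is the start, then $\varphi'(y)\le u(y)+\lambda=\varphi(y)$.
- Suppose $y$ is entered through a heavy relay $i$. Equality on that step and the choice of $y_i$ give $\varphi(y)\ge\varphi(y_i)+e_i^s(y_i,y)$. The second pair has a relay with the same triple, so $\varphi'(y)\le\varphi'(y_i)+e_i^s(y_i,y)$. The difference is at most $\xi$.
- Suppose $y$ is near. Follow a canonical route with $f\le\xi$ from $y$ to a landmark. If it steps through a landmark, stop at the first such step and end that step at the landmark itself. By (∗), the resulting route has load at most $2\mu$ for both pairs. Apply (4) to the route and its reverse. Each of $\varphi,\varphi'$ changes along it by at most $3\xi+4K_\theta\mu\le4\xi$ in absolute value. At the landmark they differ by at most $\xi$, for a total of $9\xi$.

Now cut the rest of $\omega_x$, from $y$ to $x$, greedily into pieces that are single steps or have $f\le\xi$. Any two consecutive pieces have total $f$-cost above $\xi$. By (5) there are at most $4\lambda/(\tau\xi)+1\le401/\tau$ pieces, and all their relays are light.

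Let $\omega$ be a piece from $v$ to $v'$. We assert that $\ell(\omega)\le\mu$, and that the second pair has a route from $v$ to $v'$ with $f$-cost at most $f(\omega)$ and load at most $\mu$. For a single step, use the same location, which is open. Otherwise use the canonical route. Its $f$-cost is at most $f(\omega)\le\xi$, since all locations of $\omega$ are open. Neither this route nor $\omega$ steps through a landmark, because going backwards from $v'$ would then show that $v'$ is near. So (∗) bounds both loads.

By equality along $\omega_x$, admissibility of $\varphi'$, and (4),

$$\varphi(v')-\varphi(v)\ge(1+s-\theta)f(\omega)-2K_\theta\mu,$$

$$\varphi'(v')-\varphi'(v)\le(1+s+\theta)f(\omega)+2K_\theta\mu.$$

Summing over the pieces proves the claim:

$$(\varphi'-\varphi)(x)\le9\xi+2\theta\cdot\frac{2\lambda}\tau+4K_\theta\mu\cdot\frac{401}\tau<\frac\lambda2.$$

Let $\mathcal U_{j+1}$ contain one new potential for each combination of $u$ and description that occurs. The claim provides $u_{j+1}$ for every pair, and $\ln|\mathcal U_{j+1}|\le\ln|\mathcal U_j|+2^j\,\mathrm{poly}$. This completes the induction.

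Finally, $\varphi_J$ is $\sigma$-admissible, and (5) gives $\|\varphi_J-u_j\|\le\lambda_j+2\sum_{j'\ge j}\lambda_{j'}\le5\lambda_j$. □

### 4.3 Smoothing

*Proof of Theorem 3.4.* Let $H=C_2K_\sigma$ for a large constant $C_2$, and let $\gamma=(1+\sigma)(1+2^{z-1}\sigma)$. For each pair, take the function $\varphi$ of Lemma 4.1 and put

$$\bar\varphi(x)=\min_y\big(\varphi(y)+Hc(x,y)\big),\qquad\psi=\bar\varphi/\gamma.$$

Let $\Psi$ consist of these functions $\psi$ and the zero function.

*Property (a).* Fix a relay $i$ and points $x,y$. Let $y'$ attain the minimum defining $\bar\varphi(y)$. Since $\bar\varphi\le\varphi$,

$$\bar\varphi(x)-\bar\varphi(y)\le e_i^\sigma(y',x)-Hc(y,y').$$

We have $f_i(y',x)\le2^{z-1}(c(y',a'_i)+c(a_i,x)+\ell_i)$ and $c(y',a'_i)\le(1+\sigma)c(y,a'_i)+K_\sigma c(y,y')$. Substitute these bounds. The term $-Hc(y,y')$ absorbs the other multiples of $c(y,y')$. Dividing by $\gamma=1+O(\sigma)$ gives

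$$\big[\psi(x)-c(x,a_i)\big]+\big[-\psi(y)-c(y,a'_i)\big]\le-2^{1-z}c(a_i,a'_i)+O(\sigma)\ell_i.$$

This holds for every index $i\le n$, since some relay has the same edge and no larger load. Maximizing over $x,y$ and summing over $i$ proves (a).

*Property (b).* Fix a location $b$ of $B$ and put $\ell=\ell_{i(b)}$. If $y$ attains $\bar\varphi(x)$, then

$$Hc(x,y)\le\varphi(x)-\varphi(y)\le e^\sigma_{i(b)}(y,x)=O\big(c(x,y)+c(x,b)+\ell\big).$$

For large $C_2$, this gives $Hc(x,y)=O(c(x,b)+\ell)$. In particular, a point $y_b$ attaining $\bar\varphi(b)$ has $Hc(b,y_b)=O(\ell)$. By (1),

$$\bar\varphi(b)-\bar\varphi(x)\le H\big(c(b,y)-c(x,y)\big)\le\tau Hc(x,y)+HK_\tau c(x,b),$$

$$\bar\varphi(x)-\bar\varphi(b)\le H\big(c(x,y_b)-c(b,y_b)\big)\le\tau Hc(b,y_b)+HK_\tau c(x,b).$$

Hence $|\psi(x)-\psi(b)|\le G\,c(x,b)+O(\tau)\ell$ with $G=O(HK_\tau)=\mathrm{poly}$. Since $\sum_{b\in B}\ell_{i(b)}\le C_1D$, property (b) follows.

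*Property (c).* The map $\varphi\mapsto\psi$ fixes $0$ and does not increase distances in $\|\cdot\|$. So $\Psi_0=\{0\}$ works. For $j\ge1$, group the pairs by their approximant in $\mathcal U_j$. Let $\Psi_j$ contain $0$ and one test from each group. Two tests in a group are within $10\lambda_j$ of each other. □

### 4.4 Running Time

The algorithm enumerates placements and sketches, so it takes exponential time. For general weights, no polynomial-time algorithm achieves a finite factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

To see this, take a 3-Partition instance written in unary. Use the items as weights, and represent each bin by a location holding as many records as its capacity. Then $\mathrm{OPT}=0$ exactly when the instance is solvable. Multiplying all numbers by a polylogarithmic factor provides the gap that Theorem 3.5 requires, for constant $\varepsilon,\alpha,\beta$. This argument does not cover equal weights.

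## 5. LOWER BOUNDS

The condition on $g$ is necessary up to polylogarithmic factors, for every weight list and every metric space.

**Theorem 5.1.** *Let $\kappa$ be finite. Suppose that on every input, with probability at least $1-\beta$, an algorithm returns $R$ with $W(P,R)\le\kappa\,\mathrm{OPT}$.*

- ***(i)*** *If it is $(\varepsilon,\delta)$-private, then $g\ge\frac1\varepsilon\ln\frac{1-\beta}{\beta+n\delta}$.*
- ***(ii)*** *If it is $\varepsilon$-private, then $\min_iw_i\ge\frac1\varepsilon\ln\frac{(N-1)(1-\beta)}\beta$.*

*Proof.* If $P$ is itself a placement, the algorithm must return the multiset $P$ with probability at least $1-\beta$.

(i) Take subset sums $s$ and $s+g$, and points $x\ne y$. Let $P$ and $P'$ have $s$ and $s+g$ records at $x$, respectively, and all other records at $y$. Both are placements, and they differ in $g$ records. Group privacy for the event "the output is $P$" gives $1-\beta\le e^{g\varepsilon}(\beta+g\delta)$.

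(ii) Fix $y$. Let $P_x$ put one smallest weight $w_{\min}$ at $x$ and all other weights at $y$. On input $P_y$, each of the $N-1$ outputs $P_x$ with $x\ne y$ has probability at least $e^{-\varepsilon w_{\min}}(1-\beta)$. These probabilities sum to at most $\beta$. □

## 6. PRIVATE LOCATION DATA IN EUCLIDEAN SPACE

Let $X^d$ be a grid with $|X|$ equally spaced values per coordinate, as in [9]. In the plane, Theorem 3.5 answers the opening question. Once each dot represents $\mathrm{polylog}(n|X|)/\varepsilon$ trips, a private map is within a factor $3+\alpha$ of the best non-private map on the grid.

In high dimension $\log N=d\log|X|$ is large, so we first shrink the domain. We use two known tools, both private under insertion or deletion of a record.

- **Private greedy covering [14, 15].** From a public family, repeatedly pick an unused set with probability proportional to $\exp(\varepsilon''\nu)$, where $\nu$ counts its uncovered records and $\varepsilon''=\varepsilon/(2\ln(e/\delta))$. For $\varepsilon<1$ and $\delta<1/e$, the whole sequence of picks is $(\varepsilon,\delta)$-private.
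- **Private densest ball [12].** Given $r$, an $(\varepsilon,\delta)$-private algorithm returns a ball of radius $2r$. With probability at least $1-\beta$, its count is at least that of the best ball of radius $r$, minus $(\sqrt d/\varepsilon)\,\mathrm{polylog}(nd/(\varepsilon\delta\beta))$.

**Theorem 6.1.** *Let $\varepsilon,\delta,\beta\in(0,1/4)$, and suppose that*

$$g\ge\frac{\sqrt d}\varepsilon\log^C\frac{nd|X|}{\varepsilon\delta\beta}$$

*for a sufficiently large $C=C(z)$. There is an $(\varepsilon,\delta)$-private algorithm that, on every database of $n$ points in $X^d$, returns with probability at least $1-\beta$ a placement $R$ with $W(P,R)=O(\mathrm{OPT})$. Here $\mathrm{OPT}$ may use any centers in $\mathbb R^d$.*

*Proof.* Scale the grid to have unit spacing, and let $\Delta=|X|\sqrt d$. Apply a Johnson–Lindenstrauss map to $O(\log(n/\beta))$ dimensions. With probability $1-\beta/4$, it preserves all distances in $P\cup\{0\}$ within a factor $2$.

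For each power of two $r\in[1/128,2\Delta]$, consider the balls of radius $3r$ centered on an $r$-net of the radius-$2\Delta$ ball around the origin in the image. The logarithm of their number is polylogarithmic. Run private greedy covering on the projected records for $n$ picks, or until no ball is left. The records first covered by a pick form a *part*. On each part, run private densest ball with radius $12r$ in the original space, and round the returned center to the grid.

Let $Y$ collect these $O(n\log(2\Delta))$ points. Move each record to its nearest point of $Y$, obtaining $P'$. Run Algorithm 1 on $P'$ with $U=Y$ and $\alpha=1/4$. If $|Y|=1$, return the only placement.

*Privacy.* Given the picks, inserting or deleting a record changes at most one part for each radius. Given $Y$, records are moved independently of one another. So it suffices to divide the budget among the $O(\log(2\Delta))$ radii and the last call. Replacing a record instead of inserting one costs a constant factor in the parameters.

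*Utility.* Divide the remaining failure probability among all picks and calls. By the assumption on $g$, each greedy pick and each densest-ball call then loses fewer than $g/4$ records.

Suppose that at least $g/2$ records lie within $r$ of a record $p$. One ball of the family contains all their images. Until one of these records is covered, each pick therefore covers more than $g/4$ new records. So within $n$ picks, one of them belongs to a part with more than $g/4$ records.

That part has diameter at most $12r$ and lies within $13r$ of $p$. The ball returned for it has radius $24r$ and contains one of its records. After rounding, $\mathrm{dist}(p,Y)\le74r$.

Let $r(p)$ be the least radius of a ball around $p$ with at least $g/2$ records. If $r(p)=0$, taking $r=1/128$ shows that $p\in Y$. Otherwise $r(p)\ge1$. In both cases $\mathrm{dist}(p,Y)\le148\,r(p)$.

Consider a cluster of an optimal placement $R^*$, with center $x$ and average cost $v$. It has at least $g$ records, and at least half of them lie within $(2v)^{1/z}$ of $x$. So each of its records has $r(p)\le\|p-x\|_2+(2v)^{1/z}$. Summing $z$-th powers gives $W(P,P')=O(\mathrm{OPT})$.

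Moving each center of $R^*$ to its nearest point of $Y$ at most doubles $W(P',R^*)$. Thus the optimum for $P'$ over $Y$ is $O(\mathrm{OPT})$. Theorem 3.5 and the triangle inequality finish the proof. □

The factor $\sqrt d$ is needed already for $m=1$. There, a constant-factor placement estimates the mean within a constant times the diameter of the data. For $\varepsilon=1$ and $\delta=1/(8n)$, this requires $g=n=\tilde\Omega(\sqrt d)$ [19, Theorem 1.9].

We can now return to geometrically decreasing weights like those of [9]. Let $\mathrm{km}(P,Q)=\sum_{p\in P}\mathrm{dist}^2(p,Q)$.

**Corollary 6.2.** *Let $z=2$, and let $g_0$ divide $n$ and meet the bound of Theorem 6.1. Let $V$ be the least k-means cost of a partition of $P$ into at most $k$ clusters whose sizes are multiples of $g_0$. An $(\varepsilon,\delta)$-private algorithm outputs a set $R$ of $O(k\log n)$ points with public positive weights such that, with probability at least $1-\beta$, every finite nonempty $Q\subset\mathbb R^d$ satisfies*

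$$\Big|\sqrt{\mathrm{km}(P,Q)}-\sqrt{\mathrm{km}(R,Q)}\Big|=O(\sqrt V).$$

*Proof.* Put $n_1=n$, $w_i=g_0\lceil n_i/(kg_0)\rceil$ and $n_{i+1}=n_i-w_i$, until nothing remains. There are $O(k\log n)$ weights, and their gap is at least $g_0$.

Assign the weights in order to the clusters defining $V$. The largest unfilled size is a multiple of $g_0$ and is at least $n_i/k$, so $w_i$ fits. Hence $\mathrm{OPT}^2\le V$. By Minkowski's inequality, the displayed difference is at most $W(P,R)$. Apply Theorem 6.1. □

Moving fewer than $g_0$ records from each optimal k-means cluster into the first makes all sizes multiples of $g_0$. So $V$ exceeds the ordinary optimum by at most $kg_0$ times the squared diameter. This recovers the known additive error $\tilde O(k\sqrt d/\varepsilon)$ of [5], and shows that all of it can be charged to rounding the cluster sizes.

## 7. CONCLUSION

Fixing the weights of a private coreset in advance can remove its additive error altogether. Up to polylogarithmic factors, this happens exactly when distinct subset sums of the weights are $1/\varepsilon$ apart. In particular, once groups are that large, differential privacy costs only a constant factor more than fixed-size anonymization.

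The results are theoretical, and we have not optimized the exponents of the logarithms. We leave open whether $3+\alpha$ can be lowered to $1+\alpha$, and whether equal weights admit a private constant-factor algorithm in polynomial time.
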